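\documentclass[11pt]{article}
\usepackage[text={6.5in,8.5in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}

\title{Long-Range Order in Randomized Graph Cluster Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized graph cluster randomization (RGCR) runs a network experiment on one random clustering, and then weights the responses by exposure probabilities that are averaged over all clusterings. The scheme relies on a single clustering being representative of the ensemble. We ask whether it is, for the 3-net and 1-hop-max algorithms of Ugander and Yin.

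For the spectral-weighted 3-net the answer is no. We construct arbitrarily large graphs of bounded degree on which this algorithm acts as a fault-tolerant circuit that copies one random bit across the network. The Horvitz--Thompson (HT) and H\'ajek estimators of the global average treatment effect are then both inconsistent, although all exposure probabilities are bounded below and even node-level randomization has variance $O(1/n)$.

With uniform or degree weights the answer is yes: we bound the HT variance under 3-net clustering by a polynomial in the maximum degree $d$, divided by $n$. The same holds for a damped version of the spectral weights, which nearly retains their exposure guarantee. For 1-hop-max we determine the worst-case variance. On graphs with restricted growth coefficient $\kappa$ it has order $d^2\min\{\kappa^2,d\}/n$, up to a factor $\log d$ when $\kappa>\sqrt d$. The previous upper bound was $d^2\kappa^4/n$.
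\end{abstract}

\tableofcontents

\section{Introduction}

Experiments on social networks are often run to decide whether a change should be launched to everyone. The relevant estimand is the global average treatment effect (GATE). If $Y_i(\bz)$ is the response of unit $i$ to the assignment $\bz\in\{0,1\}^n$ and $\mu(\bz)=\frac1n\sum_iY_i(\bz)$, the GATE is $\tau=\mu(\one)-\mu(\zero)$. When responses depend on the treatments of network neighbors, a unit reveals $Y_i(\one)$ only on the event $E_i^\one$ that its whole neighborhood is treated, and $Y_i(\zero)$ only on the corresponding event $E_i^\zero$. The Horvitz--Thompson (HT) and H\'ajek estimators weight these responses by the inverse probabilities of the events~\cite{AS}.

Graph cluster randomization (GCR) makes the events more likely by assigning treatment to the clusters of a fixed partition~\cite{UKBK}. Nodes that border many clusters still have exponentially small exposure probabilities. Ugander and Yin~\cite{UY} removed this obstacle with \emph{randomized graph cluster randomization} (RGCR), in which the partition is itself random. They proposed two clustering algorithms, \emph{3-net} and \emph{1-hop-max}, each with uniform, degree, or spectral node weights. For all of them the exposure probabilities are only polynomially small in the maximum degree.

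This gain introduces a new source of error. The probabilities are averages over all clusterings, while the experiment uses just one. Given that clustering $\mathbf C$, the HT estimator $\hat\tau$ is biased, and
\begin{equation}\label{eq:total}
\Var[\hat\tau]=\EE\big[\Var[\hat\tau\mid\mathbf C]\big]+\Var\big[\EE[\hat\tau\mid\mathbf C]\big].
\end{equation}
The first term is controlled by small clusters and large exposure probabilities. The second term is absent under GCR. It is small only if the nodes that $\mathbf C$ favors offset those that it disfavors. In this work we ask whether they must. \emph{Can randomizing the clustering make an estimator inconsistent on a network where estimation is otherwise easy? When it cannot, how much does it cost?}

\xhdr{Long-range order in 3-nets}
The 3-net algorithm selects cluster centers greedily, so one choice can affect others arbitrarily far away. For this reason Ugander and Yin give no variance bound for it. They expected it to behave like 1-hop-max, and in their simulations the weighted 3-nets performed best.

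We show that for the spectral-weighted 3-net no bound of the expected kind exists. There are arbitrarily large graphs of bounded degree on which the HT and H\'ajek estimators miss the GATE by a constant with constant probability (Theorem~\ref{thm:spectral}). On these graphs the clustering has two macroscopic phases, and a race between two nodes decides which one occurs.

\xhdr{Bounds on the HT variance}
The failure requires very uneven weights. Write $\Delta$ for the maximum degree plus one. For arbitrary node weights we bound the 3-net variance in terms of a quadratic form in the weights (Theorem~\ref{thm:net}). The bound is $\mathrm{poly}(\Delta)/n$ for uniform and degree weights. It also identifies a repair for the spectral weights: replace eigenvector centrality by Katz centrality~\cite{Katz}.

For 1-hop-max, Ugander and Yin proved a bound of order $\Delta^2\kappa^4/n$, where $\kappa$ is the restricted growth coefficient. Without a growth condition this is $\Delta^6/n$. We show that the true worst case is $\Delta^2\min\{\kappa^2,\Delta\}/n$, up to one logarithm when $\kappa>\sqrt\Delta$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, the correct exponent of the degree is $3$.

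\xhdr{Other designs for the GATE}
Kandiros, Pipis, Daskalakis, and Harshaw~\cite{KPDH} pair a different design with a modified HT estimator and obtain variance $O(\lambda^*/n)$, where $\lambda^*\le\Delta\kappa$ is the spectral radius of the squared graph. Their comparison with RGCR is between upper bounds. Theorem~\ref{thm:lower} shows that the separation is real, since 1-hop-max can pay the square of their factor $\lambda^*$. Minimax bounds over all designs are developed in~\cite{KHS,KA}, and independent-set designs with polynomial variance in~\cite{KAR}. To our knowledge, none of this later work improves the analysis of the RGCR designs themselves.

\xhdr{Greedy independent sets and noisy circuits}
The centers of a 3-net form a random greedy maximal independent set of the squared graph. For uniformly random orders, fluctuations of such sets have been bounded under degree or growth conditions~\cite{PS,GG,KMMS} and on triangle-free graphs~\cite{Shaikh}. Our starting point is the theorem of Censor-Hillel, Haramaty, and Karnin~\cite{CHK} that deleting a node changes at most one membership in expectation. Lemma~\ref{lem:influence} is a weighted version of it.

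The counterexample borrows from reliable computation with noisy gates, which goes back to von Neumann~\cite{vN}. Makur, Mossel, and Polyanskiy~\cite{MMP} use both alternating AND/OR layers and expanders to broadcast a bit through a noisy directed network. Our contribution is to make an undirected graph run such a circuit, with the 3-net rule supplying the gates and the graph's own leading eigenvector supplying the order of evaluation.

\xhdr{Paper roadmap}
Section~\ref{sec:prelim} fixes notation and recalls the designs. Section~\ref{sec:variance} gives the variance bounds. Section~\ref{sec:curse} constructs the graphs on which spectral weights fail. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the longer proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and growth rates}

The interference graph $G=(V,E)$ is undirected, with $n$ nodes and maximum degree $\Delta-1$. Let $B_r(i)$ be the set of nodes within distance $r$ of $i$, and let $B_r(U)=\bigcup_{i\in U}B_r(i)$. The \emph{restricted growth coefficient} $\kappa$ is the least number with $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. Thus $\kappa\le\Delta$, and
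\[
D_r:=\max_i|B_r(i)|\le\Delta\kappa^{r-1}.
\]
Let $\bA$ be the matrix with entries $\ind[j\in B_2(i)]$, and let $\lambda^*\le D_2$ be its spectral radius. For node weights $\bw$ we write $w(U)=\sum_{i\in U}w_i$.

\subsection{GATE estimation under full-neighborhood exposure}

We assume that $Y_i(\bz)\in[0,\bar Y]$ depends only on the assignments in $B_1(i)$. For $\bz\in\{\one,\zero\}$, let $E_i^\bz$ be the event that the random assignment agrees with $\bz$ on $B_1(i)$. The HT and H\'ajek estimators of $\mu(\bz)$ are
\[
\hat\mu(\bz)=\frac1n\sum_i\frac{\ind[E_i^\bz]\,Y_i(\bz)}{\PP[E_i^\bz]},
\qquad
\tilde\mu(\bz)=\frac{n\,\hat\mu(\bz)}{\sum_i\ind[E_i^\bz]/\PP[E_i^\bz]},
\]
with $0/0=0$. The GATE estimators are $\hat\tau=\hat\mu(\one)-\hat\mu(\zero)$ and $\tilde\tau=\tilde\mu(\one)-\tilde\mu(\zero)$. We abbreviate $E_i=E_i^\one$ and $\pi_i=\PP[E_i]$.

\subsection{Randomized graph cluster randomization}

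Given positive weights $\bw$, each node draws an independent exponential \emph{clock} $X_i$ of rate $w_i$, and the nodes are ordered by increasing clock. This is the ordering of~\cite{UY}, whose Beta variables are $e^{-X_i}$.
\begin{itemize}
\item \textbf{1-hop-max.} The \emph{center} of $v$ is the first node of $B_1(v)$. Nodes with a common center form a cluster. We consider this algorithm with $\bw=\one$.
\item \textbf{3-net.} Scan the nodes in order, and make a node a \emph{seed} if no earlier seed is within distance $2$ of it. Each node then joins a nearest seed.
\end{itemize}
The \emph{spectral weights} of a connected graph are given by the positive eigenvector $\bA\bw^*=\lambda^*\bw^*$. For our upper bounds on the 3-net we assume that ties are broken locally: the choice of $v$ depends only on the seeds in $B_2(v)$, their relative order, and possibly an independent random variable private to $v$. This covers fixed priorities, the earliest seed, and a uniformly random choice.

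Under \emph{independent randomization} each cluster is treated independently with probability $p\in(0,1)$, and we put $q=1-p$. Under \emph{complete randomization} the clusters are stratified and a fraction $p$ of each stratum is treated. In both cases each cluster is treated with probability $p$, and two given clusters are both treated with probability at most $p^2$.

A node that is first in $B_2(i)$ has all of $B_1(i)$ in its cluster. As shown in~\cite{UY}, it follows for both algorithms that
\begin{equation}\label{eq:pi}
\pi_i\ge\frac{p\,w_i}{w(B_2(i))}\ge\frac p\Lambda,
\qquad\text{where }\Lambda:=\max_i\frac{w(B_2(i))}{w_i}.
\end{equation}
Uniform weights have $\Lambda=D_2$, and spectral weights have $\Lambda=\lambda^*$.

\section{Variance of the HT estimator}\label{sec:variance}

Throughout this section randomization is independent. We state upper bounds for $\hat\mu(\one)$. Exchanging $p$ and $q$ gives bounds for $\hat\mu(\zero)$, and $\Var[\hat\tau]\le2\Var[\hat\mu(\one)]+2\Var[\hat\mu(\zero)]$. Table~\ref{tab:summary} collects the results.

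\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
algorithm & weights & upper bound in \cite{UY} & upper bound here & lower bound here\\
\midrule
1-hop-max & uniform & $\Delta^2\kappa^4$ & $\Delta^2\min\{\kappa^2,\Delta\log\Delta\}$ & $\Delta^2\min\{\kappa^2,\Delta\}$\\
\midrule
3-net & uniform & -- & $\Delta^5\kappa^7$ & --\\
 & degree & -- & $\Delta^9\kappa^7$ & --\\
 & Katz & -- & $(\lambda^*)^3\Delta^2\kappa^4$ & --\\
 & spectral & -- & -- & $n$, with $\Delta$ bounded\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds on $n\Var[\hat\tau]$ under independent randomization, up to factors depending on $p$ and $\bar Y$.}
\label{tab:summary}
\end{table}

We will use the following standard inequality several times.

\begin{lemma}\label{lem:read}
Let $f_1,f_2,\dots$ be finitely many bounded functions of finitely many independent random variables. If each variable is an argument of at most $k$ of the functions, then $\Var[\sum_if_i]\le k\sum_i\Var[f_i]$.
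\end{lemma}
\begin{proof}
Take the orthogonal Hoeffding decompositions $f_i=\sum_Jf_{i,J}$ over sets $J$ of variables. For $J\ne\emptyset$ at most $k$ of the $f_{i,J}$ are nonzero, so $\EE(\sum_if_{i,J})^2\le k\sum_i\EE f_{i,J}^2$. Now sum over $J\neq\emptyset$.
\end{proof}

\subsection{1-hop-max clustering}

\begin{theorem}\label{thm:upper}
For RGCR with 1-hop-max clustering on any graph,
\[
\Var[\hat\mu(\one)]\le\frac{\bar Y^2}{n}\cdot\min\left\{\frac{\Delta^2\kappa^2}{p},\ \frac{e\,\Delta^3\log(\Delta^2/p)}{pq^2}\right\}.
\]
\end{theorem}

The first bound comes from Lemma~\ref{lem:read}. For the second we measure how much the exposure of one node helps all the others. Given $E_i$, the neighborhood of $i$ meets only $O(\log\Delta)$ clusters on average. We show that each of them raises $\sum_j\ind[E_j]/\pi_j$ by $O(\Delta^3)$ in expectation. The event $E_i$ also tells us that certain clocks were late, and we bound the effect of that information separately.

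The next result shows that the two regimes of Theorem~\ref{thm:upper} both occur.

\begin{theorem}\label{thm:lower}
For every $p\in(0,1)$ there are $c,\kappa_0>0$ with the following property. Suppose that $\kappa':=\min\{\kappa,\sqrt d\}\ge\kappa_0$ and $n\ge d\kappa'$. Then there are a graph on $n$ nodes, with maximum degree at most $d$ and growth coefficient at most $\kappa$, and responses in $\{0,1\}$, for which RGCR with 1-hop-max clustering has
\[
\Var[\hat\tau]=\Var[\hat\mu(\one)]\ge\frac cn\cdot d^2\min\{\kappa^2,d\}.
\]
\end{theorem}

Each component of the graph has a hub. In the rare event that the hub comes first, a constant fraction of the component is exposed in expectation, and most of these nodes carry very large weights.

We note two consequences. First, without a growth condition the variance vanishes whenever $\Delta^3\log\Delta=o(n)$, compared with $\Delta=o(n^{1/6})$ in~\cite{UY}, and the exponent $1/3$ cannot be raised. Second, for a large fixed $\kappa$ the sufficient condition $\Delta=o(\sqrt n)$ of~\cite{UY} cannot be weakened. In that regime GCR with a fixed 3-net has variance $O(\Delta/n)$~\cite{UKBK}, so 1-hop-max can be worse than a fixed clustering by a factor of order $\Delta$.

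\subsection{Weighted 3-net clustering}

A change to the seeds of a 3-net can start a long cascade. The key fact is that the expected \emph{weight} of the cascade never exceeds the weight of its cause. For $U\subseteq V$, let $S(U)$ be the list of seeds obtained by scanning only the nodes of $U$, with distances still measured in $G$. All of these lists use the same clocks.

\begin{lemma}\label{lem:influence}
For all $U'\subseteq U\subseteq V$ we have $\EE\,w\big(S(U)\triangle S(U')\big)\le w(U\setminus U')$.
\end{lemma}
\begin{proof}
We use induction on $|U|$. By removing nodes one at a time, it suffices to treat $U'=U\setminus\{u\}$. Put $a=w(U\cap B_2(u))$ and condition on the first node $v$ of $U$. The order of the remaining nodes has its original law.

If $v\notin B_2(u)$, both scans select $v$ and continue on smaller sets that differ only in $u$. The expected weight is then at most $w_u$. If $v\in B_2(u)\setminus\{u\}$, the two lists coincide. If $v=u$, then $S(U)$ consists of $u$ followed by $S(U\setminus B_2(u))$. Applying the hypothesis to $U\setminus B_2(u)\subseteq U'$ bounds the expected weight by $w_u+(a-w_u)=a$. The total is at most
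\[
\Big(1-\frac a{w(U)}\Big)w_u+\frac{w_u}{w(U)}\,a=w_u.\qedhere
\]
\end{proof}

Revealing the seeds one at a time turns this first-moment estimate into a variance bound.

\begin{theorem}\label{thm:net}
For RGCR with weighted 3-net clustering on any graph, with the weights scaled so that $\min_iw_i\ge1$,
\[
\Var[\hat\mu(\one)]\le\frac{\bar Y^2}{n}\left(\frac{\Lambda D_3}{p}+4\Lambda^2D_3^2\cdot\frac{\bw^\top\bA\bw}{n}\right).
\]
\end{theorem}

The two terms correspond to those of \eqref{eq:total}. Spectral weights minimize $\Lambda$, but they give no control of $\bw^\top\bA\bw$. Both quantities are controlled by the \emph{Katz weights}
\[
\bw^{(\alpha)}=\sum_{k\ge0}(\alpha\bA/\lambda^*)^k\one,\qquad \tfrac12\le\alpha<1.
\]

\begin{corollary}\label{cor:weights}
For RGCR with 3-net clustering, $n\Var[\hat\mu(\one)]/\bar Y^2$ is at most
\begin{itemize}
\item $5\Delta^5\kappa^7/p$ with uniform weights,
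\item $5\Delta^9\kappa^7/p$ with degree weights, if there are no isolated nodes,
\item $18(\lambda^*)^3\Delta^2\kappa^4/\big(p(1-\alpha)^2\big)$ with Katz weights, which also satisfy $\pi_i\ge\alpha p/\lambda^*$.
\end{itemize}
\end{corollary}
\begin{proof}
Uniform weights have $\Lambda=D_2$ and $\bw^\top\bA\bw\le nD_2$. Degree weights lie in $[1,\Delta]$, so $\Lambda\le\Delta D_2$ and $\bw^\top\bA\bw\le n\Delta^2D_2$. Katz weights are at least $1$ and satisfy $\bA\bw=(\lambda^*/\alpha)(\bw-\one)$, so $\Lambda\le\lambda^*/\alpha$. They also satisfy $\|\bw\|_2\le\sqrt n/(1-\alpha)$, so $\bw^\top\bA\bw\le\lambda^*n/(1-\alpha)^2$. Substitute these values into Theorem~\ref{thm:net} and \eqref{eq:pi}.
\end{proof}

We have not tried to optimize these exponents. On a connected graph, $(1-\alpha)\bw^{(\alpha)}$ converges to a multiple of $\bw^*$ as $\alpha\to1$. The bound diverges in this limit, and the next section shows that it has to.

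\section{The curse of spectral weights}\label{sec:curse}

\begin{theorem}\label{thm:spectral}
For every $p\in(0,1)$ there are constants $d$ and $c>0$, and arbitrarily large connected graphs of maximum degree at most $d$, with the following property. Consider RGCR with spectral-weighted 3-net clustering, any tie-breaking rule, and either independent or complete randomization. Then there are responses in $[0,1]$ for which
\[
\PP\big[\,|\hat\tau-\tau|\ge c\,\big]\ge c.
\]
The same statement holds for the H\'ajek estimator $\tilde\tau$.
\end{theorem}

The usual diagnostics give no warning on these graphs. Clusters have bounded size, and all exposure probabilities are bounded below. The responses that we use have no interference at all. Node-level randomization, spectral-weighted 1-hop-max~\cite{UY}, and every design in Corollary~\ref{cor:weights} have variance $O(1/n)$.

\xhdr{Expanders}
Friedman's theorem~\cite{Friedman} gives, for every $N$ at least some $N_0$, a $256$-regular multigraph on $N$ vertices whose nontrivial eigenvalues are at most $32>2\sqrt{255}$ in absolute value. Loops are allowed and count twice toward the degree. By the expander mixing lemma~\cite{AC}, a set with a fraction $\theta$ of the vertices contains both ends of at most a fraction $\theta^2+\theta/8$ of the edges.

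Put $\theta_0=\min\{1/8,1/N_0\}$. For each $\ell\ge0$ we can then fix a $256$-regular multigraph $\Gamma_\ell$ on $128^\ell$ vertices such that
\begin{equation}\label{eq:expand}
\text{a fraction $\theta\le\theta_0$ of the vertices spans at most a fraction $\theta/4$ of the edges.}
\end{equation}
When $128^\ell<N_0$ any multigraph will do, because such a set is empty. Note that $\Gamma_\ell$ has $128^{\ell+1}$ edges.

\xhdr{The network}
The graph $G_{Q,h}$ has layers $L_0,L_1,\dots$, and edges join only consecutive layers. The \emph{parents} of a node are its neighbors in the preceding layer.

Layer $L_0$ has $Q^2$ nodes, $L_1$ has $Q$ nodes, $L_2$ has one node, and $L_3$ has two. Consecutive layers among these four are completely joined. Each node of $L_3$ has its own child in $L_4$, and from each child grows a copy of the following \emph{side}.

A side has \emph{junctions} at levels $0,\dots,2h$. The node in $L_4$ is the only junction of level $0$. For $\ell<2h$, identify the level-$\ell$ junctions with the vertices of $\Gamma_\ell$. For every edge $uu'$ of $\Gamma_\ell$, create a junction $v$ of level $\ell+1$ and connect it to its \emph{inputs} $u,u'$ by a \emph{gate}, made of the following paths through new nodes:
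\begin{align*}
\text{short gate ($\ell$ even):}&\quad u\,x_1\,x_2\,v,\qquad u'\,x_1'\,x_2'\,v;\\
\text{long gate ($\ell$ odd):}&\quad u\,y_1\,y_2\,y_3\,y_4,\qquad u'\,y_1'\,y_2'\,y_3'\,y_4,\qquad y_4\,y_5\,v.
\end{align*}
The \emph{nodes of the gate} are the listed nodes other than $u$ and $u'$. Finally, the junctions of level $2h$ are called \emph{outputs}, and each output receives a pendant path with two new nodes.

After $L_0$ and $L_1$ are deleted, the graph has girth at least $6$ and maximum degree at most $258$. Its 2-balls then have at most $K:=258^2+1$ nodes. For large $Q$ the maximum degree of $G_{Q,h}$ is $Q^2+1$, whatever the value of $h$.

\xhdr{The order of evaluation}
The dense root attracts the leading eigenvector, which then decays from each layer to the next.

\begin{lemma}\label{lem:weights}
Let $b\in(0,1/2)$. For all sufficiently large $Q$ and every $h\ge1$, the spectral weights of $G_{Q,h}$ take a common value $w_t$ on each layer $L_t$. These values satisfy $w_2/2\le w_0\le w_1\le w_2$, and $w_t\le2b\,w_{t-1}$ for all $t\ge3$.
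\end{lemma}

Call a node $x$ \emph{punctual} if it precedes every node of $B_2(x)$ that lies in a later layer. By Lemma~\ref{lem:weights}, most nodes beyond the root are punctual. A node that is not a seed is preceded by a seed in its 2-ball, which gives the following rule:
\begin{equation}\label{eq:rule}
\text{if $x\in L_t$ is punctual, then $B_2(x)\cap(L_0\cup\dots\cup L_t)$ contains a seed.}
\end{equation}

\xhdr{Gates}
Call a junction \emph{early} if one of its parents is a seed, and \emph{late} if it is itself a seed. These two states encode a bit. A junction may also be in neither state.

\begin{lemma}\label{lem:gates}
Suppose that all nodes of a gate are punctual, and let $v$ be its junction.
\begin{enumerate}
\item[(a)] In a short gate, $v$ is early if at least one input is early, and late if both inputs are late.
\item[(b)] In a long gate, $v$ is late if at least one input is late, and early if both inputs are early.
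\end{enumerate}
\end{lemma}
\begin{proof}
We apply \eqref{eq:rule} repeatedly, together with the fact that seeds are at distance at least $3$.

(a) If $u$ is early, then $u$ and $x_1$ are not seeds. The rule at $x_2$ shows that $x_2$ or $x_2'$ is a seed. If both inputs are late, then none of $x_1,x_2,x_1',x_2'$ is a seed, and the rule at $v$ shows that $v$ is one.

(b) If $u$ is late, then $y_1$ and $y_2$ are not seeds. The rule at $y_3$ shows that $y_3$ or $y_3'$ is a seed. Hence $y_4$ and $y_5$ are not, and the rule at $v$ shows that $v$ is. If both inputs are early, then none of $u,y_1,u',y_1'$ is a seed, so the rule makes both $y_2$ and $y_2'$ seeds. Hence $y_3,y_3',y_4$ are not seeds, and the rule at $y_5$ shows that $y_5$ is.
\end{proof}

Short gates therefore correct errors in the early state, and long gates correct errors in the late state. Each type can double the errors of the other state, but by \eqref{eq:expand} the correction gains a factor of four.

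\xhdr{Two phases}
The two nodes of $L_3$ compete to become a seed. The winner's side starts early and the loser's side starts late, and the gates preserve these states to any depth.

\begin{lemma}\label{lem:order}
Let $0<\eta\le\theta_0/13$. There is a $Q$ such that, for every $h\ge1$ and for either side of $G_{Q,h}$, the following has probability at least $1/3$: a fraction at least $1-6\eta$ of the outputs on that side are late, and a fraction at least $1-6\eta$ of the outputs on the other side are early.
\end{lemma}

The neighborhood of a late output lies in one cluster, while that of an early output meets two. Their conditional exposure probabilities are $p$ and at most $p^2$, and the estimators weight them by an average over both phases. Since outputs make up a constant fraction of the network, the resulting error does not vanish. Appendix~\ref{app:proofs} completes the argument.

\section{Conclusion}\label{sec:conclusion}

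Lower bounds on exposure probabilities do not suffice to justify an RGCR design, even when its clusters have bounded size. The clustering must also average out over the network. We determined the worst-case cost of this averaging for 1-hop-max, showed that it is polynomial for 3-nets with uniform, degree, or Katz weights, and showed that averaging can fail entirely for 3-nets with spectral weights.

The graphs in Theorem~\ref{thm:spectral} are engineered and their degree bound is very large, so we do not claim that the failure is typical of social networks. Damping the weights rules it out on every network, at an arbitrarily small loss in the exposure guarantee. It remains open to find the sharp exponents for 3-nets, to remove the logarithm from Theorem~\ref{thm:upper}, and to extend our upper bounds to complete randomization.

\begin{thebibliography}{99}\footnotesize
\bibitem{AC} N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Mathematics}, 72, 1988.
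\bibitem{AS} P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 11(4), 2017.
\bibitem{CHK} K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. In \emph{PODC}, 2016.
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195(910), 2008.
\bibitem{GG} D. Gamarnik and D. Goldberg. Randomized greedy algorithms for independent sets and matchings in regular graphs: Exact results and finite girth corrections. \emph{Combinatorics, Probability and Computing}, 19(1), 2010.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
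\bibitem{KHS} V. Kandiros, C. Harshaw, and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{KPDH} V. Kandiros, C. Pipis, C. Daskalakis, and C. Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.
\bibitem{KA} V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{KAR} V. Karwa, E. M. Airoldi, and D. B. Rubin. Average versus expected causal effects under interference: Modeling assumptions and estimation bottlenecks. arXiv:2611.12690, 2026.
\bibitem{Katz} L. Katz. A new status index derived from sociometric analysis. \emph{Psychometrika}, 18(1), 1953.
\bibitem{KMMS} M. Krivelevich, T. M\'esz\'aros, P. Michaeli, and C. Shikhelman. Greedy maximal independent sets via local limits. arXiv:1907.07216, 2019.
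\bibitem{MMP} A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Transactions on Information Theory}, 66(2), 2020.
\bibitem{PS} M. D. Penrose and A. Sudbury. Exact and approximate results for deposition and annihilation processes on graphs. \emph{Annals of Applied Probability}, 15, 2005.
\bibitem{Shaikh} M. Shaikh. Variance of random greedy independent sets in triangle-free graphs. arXiv:2609.14826, 2026.
\bibitem{UKBK} J. Ugander, B. Karrer, L. Backstrom, and J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. In \emph{KDD}, 2013.
\bibitem{UY} J. Ugander and H. Yin. Randomized graph cluster randomization. arXiv:2009.02297, 2020; \emph{Journal of Causal Inference}, 11(1), 2023.
\bibitem{vN} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
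\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Give every node $u$ a Bernoulli($p$) coin $\xi_u$ as well as its clock, and let each node receive the coin of its center. This generates the design. The pair $(X_u,\xi_u)$ affects $E_i$ only if $i\in B_2(u)$. By Lemma~\ref{lem:read} and \eqref{eq:pi},
\[
\Var[\hat\mu(\one)]\le\frac{D_2}{n^2}\sum_i\frac{\bar Y^2}{\pi_i}\le\frac{\bar Y^2D_2^2}{pn},
\]
which gives the first bound. The rest of the proof concerns the second.

\xhdr{A monotone representation}
Let $T_u$ and $T_u'$ be independent exponentials of rates $p$ and $q$. We may take $X_u=\min\{T_u,T'_u\}$ and $\xi_u=\ind[T_u<T_u']$. Put $\sigma_v=\min_{u\in B_1(v)}T_u$, an exponential of rate at most $p\Delta$. Node $v$ is treated exactly when $T'_u>\sigma_v$ for all $u\in B_1(v)$.

Let $g(U)$ be the probability that all of $U$ is treated. This event is decreasing in the $T_u$ and increasing in the $T_u'$. Harris's inequality~\cite{Harris} says that increasing events of independent variables are positively correlated, so
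\begin{equation}\label{eq:harris}
g(U\cup U')\ge g(U)\,g(U').
\end{equation}
In particular $r_{ij}:=\PP[E_j\mid E_i]/\pi_j\ge1$. Since $\Var[\hat\mu(\one)]=n^{-2}\sum_{i,j}Y_i(\one)Y_j(\one)(r_{ij}-1)$, it suffices to prove for each $i$ that
\begin{equation}\label{eq:row}
\sum_j(r_{ij}-1)\le\frac{e\Delta^3}{pq^2}\log\frac1{\pi_i},
\end{equation}
and then to use $\pi_i\ge p/\Delta^2$.

\xhdr{What exposure reveals}
Fix $i$. Let $\mathcal F$ record, for each $v\in B_1(i)$, its center $c(v)$ together with the clock and coin of that center. Then $E_i$ is $\mathcal F$-measurable. Let $C$ be the set of these centers, and define
\[
\ell_u=\max\{X_{c(v)}:v\in B_1(i)\cap B_1(u)\},\qquad R=\sum_u\ell_u,
\]
where an empty maximum is $0$. Given $\mathcal F$, the pairs $(T_u,T'_u)$ with $u\notin C$ are independent, and each is conditioned only on $X_u>\ell_u$. By memorylessness, such a pair is distributed as a fresh pair shifted by $\ell_u$.

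On $E_i$ we have $X_{c(v)}=\sigma_v$ for all $v\in B_1(i)$. Hence on $E_i$ the variable $R$ equals $R':=\sum_u\max\{\sigma_v:v\in B_1(i)\cap B_1(u)\}$. The probability of $E_i$ given all the $T_u$ is $e^{-qR'}$, and its probability given the clustering is $p^{|C|}$. Therefore
\[
\EE[e^{qR}\mid E_i]=\EE[p^{-|C|}\mid E_i]=1/\pi_i.
\]
By Jensen's inequality and $\log(1/p)\ge q$,
\begin{equation}\label{eq:small}
\EE[R\mid E_i]\le\frac1q\log\frac1{\pi_i},\qquad\EE[\,|C|\mid E_i]\le\frac1q\log\frac1{\pi_i}.
\end{equation}

\xhdr{The effect on another node}
For any node $j$, possibly equal to $i$, put
\[
s_j=|B_1(j)\cap B_1(C)|,\qquad m_j=\sum_{u\in B_2(j)}\ell_u,\qquad U=B_1(j)\setminus B_1(C).
\]
We claim that
\begin{equation}\label{eq:claim}
\frac{\PP[E_j\mid\mathcal F]}{\pi_j}\le1+e\Delta\Big(\frac{m_j}q+\frac{s_j}p\Big).
\end{equation}
Let $\tilde g\ge\PP[E_j\mid\mathcal F]$ be the conditional probability that all of $U$ is treated. This event depends only on the variables of $B_1(U)$, a subset of $B_2(j)$ that is disjoint from $C$.

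Suppose first that $m_j\le1$. These variables are conditioned on an event of probability at least $e^{-m_j}$, so $\tilde g\le e^{m_j}g(U)$. If $s_j=0$ then $g(U)=\pi_j$. If $s_j>0$, the set $B_1(j)\setminus U$ is treated whenever $\xi_j=1$ and $j$ is first among the at most $\Delta s_j$ nodes of $B_1(B_1(j)\setminus U)$. In that case \eqref{eq:harris} gives $g(U)\le\pi_j\Delta s_j/p$. Either way $\tilde g/\pi_j\le1+2m_j+e\Delta s_j/p$, which implies \eqref{eq:claim}.

Suppose now that $m_j>1$, and let $N=|B_1(U)|$. Since $|B_2(j)|\le N+\Delta s_j$, inequality \eqref{eq:pi} gives
\[
\tilde g/\pi_j\le\tilde gN/p+\Delta s_j/p.
\]
It remains to show that $\tilde gN\le ep\Delta m_j/q$ when $N>0$. For each $u\in B_1(U)$ choose $v(u)\in U\cap B_1(u)$. Represent the conditioned variables as shifted fresh ones, and let $\sigma_v$ now refer to the fresh variables. Shifts only delay clocks, so treating $U$ requires $\ell_u+T'_u>\sigma_{v(u)}$ for all $u\in B_1(U)$. With $\Sigma=\sum_{u\in B_1(U)}\sigma_{v(u)}$, we obtain
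\begin{align*}
\tilde g&\le\EE\exp\Big(-q\sum_u(\sigma_{v(u)}-\ell_u)_+\Big)
\le\EE\,e^{-q(\Sigma-m_j)_+}
\le e\,\EE\,e^{-q\Sigma/m_j}\\
&\le\frac eN\sum_u\EE\,e^{-qN\sigma_{v(u)}/m_j}
\le\frac{ep\Delta m_j}{qN}.
\end{align*}
The third step uses $m_j>1$ and the fourth uses convexity. The last uses $\EE e^{-t\sigma}\le a/t$ for an exponential $\sigma$ of rate $a$. This proves \eqref{eq:claim}.

Finally, $\sum_jm_j=\sum_u\ell_u|B_2(u)|\le\Delta^2R$ and $\sum_js_j\le\Delta|B_1(C)|\le\Delta^2|C|$. Sum \eqref{eq:claim} over $j$, take expectations given $E_i$, and apply \eqref{eq:small}. Since $q^{-2}+(pq)^{-1}=(pq^2)^{-1}$, the result is \eqref{eq:row}.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Put $r=\lfloor\kappa'/3\rfloor$, $s=\lfloor d/(2r)\rfloor$, and $m=rs$. By the choice of $\kappa_0$ we may assume that $r$ is large in terms of $p$. Then $s\ge r$ and $d/4\le m\le d/2$.

\xhdr{A random component}
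Take a set $M$ of $m$ \emph{middle} nodes, arranged in $s$ rows of $r$, and a hub adjacent to all of $M$. Add $r$ disjoint cliques of size $m$, whose nodes we call \emph{outer}. Each outer node is joined to one uniformly random node in each row, with all choices independent. The component has $n_0=(r+1)m+1$ nodes, and $d\kappa'/24\le n_0\le d\kappa'$.

A middle node has $\mathrm{Bin}(rm,1/r)$ outer neighbors. By the Chernoff bound, with probability at least $3/4$ all degrees lie in $[m/2,2m]$. In that case the maximum degree is at most $d$, and the growth coefficient is at most $2n_0/m\le3r\le\kappa$.

\xhdr{Outer nodes are rarely exposed}
Fix an outer node $j$ and its $s$ middle neighbors. List the other outer nodes in clock order as $f_1,\dots,f_{rm-1}$, and let $T$ be the number of them that precede both $j$ and the hub. For every $t$ we have $\PP[T=t]\le2/(rm)$.

For each middle neighbor $v$ of $j$, let $J_v$ be the least $t$ such that $f_t$ is adjacent to $v$, or $\infty$ if there is none. Over the randomness of the graph, the $J_v$ are independent of each other and of $T$, and $\PP[J_v=t]=\frac1r(1-\frac1r)^{t-1}$ for $t<rm$. Call $t$ \emph{occupied} if it equals some $J_v$, and let $O_t$ be the number of occupied indices in $\{1,\dots,t\}$. If $J_v\le T$, the center of $v$ is either $f_{J_v}$ or $v$ itself. Hence $B_1(j)$ meets at least $O_T$ clusters.

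Let $t_0=\lfloor\frac r2\log(es/r)\rfloor<rm$. For $t\le t_0$ we have $\PP[J_v=t]\ge\frac1re^{-2t/r}\ge1/(es)$, so $t$ is occupied with probability at least $1-e^{-1/e}>1/4$. The occupancy indicators of independently thrown balls are negatively associated~\cite{DR}. In particular, the mean of a product of nonnegative decreasing functions of distinct indicators is at most the product of the means. Thus $\EE\,p^{O_t}\le e^{-q\min\{t,t_0\}/4}$. Averaging over the graph,
\[
\EE\,\pi_j\le\frac2{rm}\sum_{t=0}^{rm-1}\EE\,p^{O_t}
\le\frac2{rm}\Big(1+\frac4q+rm\,e^{-qt_0/4}\Big)\le\frac{12}{q\,rm}.
\]
The last step holds because $rm\,e^{-qt_0/4}\le e^{1/4}r^3e^{-qr/8}(s/r)^{1-qr/8}\le1$ for large $r$.

By Markov's inequality, the outer nodes satisfy $\sum_j\pi_j\le24/q$ with probability at least $1/2$. Fix a component that has this property and satisfies the degree bounds. By the Cauchy--Schwarz inequality, $\sum_j1/\pi_j\ge q(rm)^2/24$.

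\xhdr{They are exposed together}
Let $H$ be the event that the hub is first in its component, so that $\PP[H]=1/n_0$. On $H$, all of $M$ lies in one cluster. Consider the clique containing an outer node $j$. Given $H$, with probability $1/2$ the first node in the union of this clique and $M$ belongs to the clique, and then the whole clique lies in one cluster. Hence $\PP[E_j\mid H]\ge p^2/2$. The sum $F=\sum_j\ind[E_j]/\pi_j$ over outer nodes therefore satisfies
\[
\Var[F]\ge\PP[H]\big(\EE[F\mid H]-\EE F\big)^2\ge\frac1{n_0}\Big(\frac{p^2q(rm)^2}{48}-rm\Big)^2\ge c'n_0^3,
\]
with $c'>0$ depending only on $p$.

Take $\lfloor n/n_0\rfloor\ge n/(2n_0)$ disjoint copies of the component and pad with isolated nodes. Set $Y_j(\bz)=z_j$ on outer nodes and $Y_j=0$ elsewhere. The copies are independent, so $\Var[\hat\tau]\ge c'n_0^2/(2n)$. Since $n_0\ge d\kappa'/24$, the theorem follows.\qed

\subsection*{Proof of Theorem~\ref{thm:net}}

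Call a function $\Phi$ of the seed list \emph{$L$-Lipschitz} if $|\Phi(S)-\Phi(S')|\le L\,w(W)$ whenever two possible seed lists $S,S'$ become identical after the nodes of $W$ are deleted.

\begin{lemma}\label{lem:martingale}
If $\Phi$ is $L$-Lipschitz, then $\Var[\Phi(S(V))]\le4L^2\,\bw^\top\bA\bw$.
\end{lemma}
\begin{proof}
Let $v_1,v_2,\dots$ be the seeds in order, and let $U_t=V\setminus B_2(\{v_1,\dots,v_t\})$. Given $v_1,\dots,v_t$, the order of $U_t$ has its original law, by memorylessness. In particular, $v_{t+1}=v$ with probability $w_v/w(U_t)$ for $v\in U_t$. Let $M_t=\EE[\Phi\mid v_1,\dots,v_t]$, stopped when $U_t$ is empty, and write $a_t(v)=w(U_t\cap B_2(v))$.

If $v_{t+1}=v$, then $M_t$ and $M_{t+1}$ are the means of $\Phi$ on the lists
\[
\big(v_1,\dots,v_t,S(U_t)\big)\quad\text{and}\quad\big(v_1,\dots,v_t,v,S(U_t\setminus B_2(v))\big),
\]
both computed from the same fresh clocks. These lists agree after deleting $v$ and the nodes of $S(U_t)\triangle S(U_t\setminus B_2(v))$. By Lemma~\ref{lem:influence},
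\[
|M_{t+1}-M_t|\le L\big(w_v+a_t(v)\big)\le2L\,a_t(v).
\]

Now let $\Psi_t=\sum_{u\in U_t}w_ua_t(u)$, so that $\Psi_0=\bw^\top\bA\bw$. Selecting $v$ removes the terms with $u\in B_2(v)$ and does not increase the others. A node $u\in U_t$ is removed with probability $a_t(u)/w(U_t)$. Given $v_1,\dots,v_t$, we therefore have
\[
\EE[\Psi_t-\Psi_{t+1}]\ge\sum_{u\in U_t}\frac{w_u\,a_t(u)^2}{w(U_t)}=\EE\big[a_t(v_{t+1})^2\big].
\]
Summing over $t$ gives $\Var[\Phi]=\sum_t\EE(M_{t+1}-M_t)^2\le4L^2\Psi_0$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:net})]
Let $F=n\hat\mu(\one)$ and $S=S(V)$. Given $S$, the cluster coins and the tie-breaking variables are independent. Every node is within distance $2$ of its seed, so each of these variables affects at most $D_3$ of the events $E_i$. By Lemma~\ref{lem:read} and \eqref{eq:pi},
\[
\EE\,\Var[F\mid S]\le D_3\sum_i\bar Y^2/\pi_i\le n\bar Y^2\Lambda D_3/p.
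\]

Next let $\Phi(S)=\EE[F\mid S]=\sum_iY_i(\one)\PP[E_i\mid S]/\pi_i$. Since $\PP[E_i\mid S]\le p$, each term lies in $[0,\bar Y\Lambda]$. The $i$-th term depends only on the sublist of seeds in $B_3(i)$. If two lists agree after deleting $W$, then at most $D_3|W|\le D_3w(W)$ terms differ. Thus $\Phi$ is $\bar Y\Lambda D_3$-Lipschitz. Lemma~\ref{lem:martingale} and the law of total variance complete the proof.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:weights}}

For $x\in L_t$, the number $|B_2(x)\cap L_{t'}|$ depends only on $t$ and $t'$. For $t\le3$ this is clear by inspection. For $t\ge4$ it holds because the numbers of parents and children are constant on each layer, and the layers from $L_2$ onward contain no cycle shorter than $6$. The positive eigenvector of this matrix of counts lifts to a positive eigenvector of $\bA$, which must be $\bw^*$. So the weights are constant on layers. Write $\lambda=\lambda^*$. The nodes of $L_0$ are pairwise within distance $2$, so $\lambda\ge Q^2$. Every largeness condition on $Q$ below depends only on $b$ and $K$.

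\xhdr{The root}
Comparing the eigenvalue equations of the first three layers gives
\[
\lambda w_1=\lambda w_0+2w_3,\qquad\lambda w_2=\lambda w_1+2w_4.
\]
The largest weight cannot occur in a layer $t\ge3$, since its equation would give $\lambda\le Q+K$. The largest weight is therefore $w_2$, and $w_2/2\le w_0\le w_1\le w_2$ for large $Q$.

For $t\ge3$, let $k_t\in\{1,2\}$ be the number of parents of a node of $L_t$, and put $\rho_t=w_t/(k_tw_{t-1})$. We prove by induction that
\begin{equation}\label{eq:interval}
\frac{1+1/b}{\lambda}\le\rho_t\le b,
\end{equation}
which gives the lemma. The equation of layer $3$ gives $Qw_1\le\lambda w_3\le(Q+K)w_2$. Hence $Q/(2\lambda)\le\rho_3\le(Q+K)/Q^2$, and \eqref{eq:interval} holds for $t=3$ when $Q$ is large.

\xhdr{Later layers}
Let $t\ge4$. Write $\bar w_s$ for the largest weight in the layers from $L_s$ onward, or $0$ if there are none. The equations of the layers beyond $L_t$ give $\bar w_{t+1}\le(K/\lambda)\bar w_{t-1}$. Since $K<\lambda$, it follows that $\bar w_{t-1}=\max\{w_{t-1},w_t\}$, and this is at most $\lambda w_t$ by the equation of layer $t$. Thus $\bar w_{t+1}\le Kw_t$.

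In the equation of layer $t$, the nodes in $L_t$ and later layers therefore contribute at most $K^2w_t$. The remaining nodes are $k_t$ parents and $k_tk_{t-1}$ grandparents. So for some $\lambda_t\in[\lambda-K^2,\lambda]$,
\[
\lambda_tw_t=k_tw_{t-1}+k_tk_{t-1}w_{t-2},\qquad\text{that is,}\qquad\lambda_t\rho_t=1+1/\rho_{t-1}.
\]
If $\rho_{t-1}$ satisfies \eqref{eq:interval}, then
\[
\frac{1+1/b}\lambda\le\rho_t\le\frac{1+\lambda b/(1+b)}{\lambda-K^2}.
\]
The right side tends to $b/(1+b)<b$ as $\lambda\to\infty$, so it is at most $b$ for large $Q$.\qed

\subsection*{Proof of Lemma~\ref{lem:order}}

We choose $b$ small in terms of $\eta$ and $K$, and then choose $Q$ large enough for Lemma~\ref{lem:weights}. Call a gate \emph{faulty} if one of its nodes is not punctual. Let $\Omega$ be the event that
\begin{enumerate}
\item[(i)] the first node of $L_0\cup L_1\cup L_2$ lies in $L_0$;
\item[(ii)] the four nodes of $L_3\cup L_4$ are punctual;
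\item[(iii)] on each side and at each level, at most a fraction $\eta$ of the gates are faulty.
\end{enumerate}

\xhdr{The event $\Omega$ is likely}
Condition (i) fails with probability at most $2(Q+1)/Q^2$. A node $y$ precedes $x$ with probability at most $w_y/w_x$. So a node in $L_3$ or a later layer fails to be punctual with probability at most $2bK$, and (ii) fails with probability at most $8bK$.

A gate has at most $9$ nodes, so it is faulty with probability at most $18bK$, which we may assume is at most $\eta/2$. Each clock affects the faultiness of at most $K$ gates. By Lemma~\ref{lem:read}, the number of faulty gates among $N$ gates has variance at most $18bK^2N$. By Chebyshev's inequality, (iii) fails with probability at most
\[
2\sum_{\ell\ge1}\frac{72\,bK^2}{\eta^2\,128^\ell}.
\]
For small $b$ and large $Q$ we conclude that $\PP[\Omega]\ge2/3$ for every $h$.

\xhdr{The bit is created}
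Assume $\Omega$. The node in (i) is first in its 2-ball, so it is a seed, and $L_1\cup L_2$ contains no seed. By \eqref{eq:rule}, some node of $L_3$ is a seed. Exactly one is, because the two are at distance $2$. On the side of this seed, the level-$0$ junction is early. On the other side, \eqref{eq:rule} shows that the level-$0$ junction is a seed, so it is late.

Exchanging the two sides is an automorphism that preserves the weights and the event $\Omega$. Hence, for each side, with probability at least $1/3$ the event $\Omega$ holds and that side starts late.

\xhdr{The bit is preserved}
Fix a side, and let $\varepsilon_\ell$ be the fraction of its level-$\ell$ junctions that are not in the starting state of that side. Then $\varepsilon_0=0$. Suppose that $\varepsilon_\ell\le6\eta$ for an even $\ell<2h$. Since each $\Gamma_\ell$ is regular, a fraction $\theta$ of its vertices touches at most a fraction $2\theta$ of its edges. We combine this fact with \eqref{eq:expand}, Lemma~\ref{lem:gates}, and (iii). On the early side,
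\[
\varepsilon_{\ell+1}\le\varepsilon_\ell/4+\eta\le5\eta/2,\qquad\varepsilon_{\ell+2}\le2\varepsilon_{\ell+1}+\eta\le6\eta.
\]
On the late side,
\[
\varepsilon_{\ell+1}\le2\varepsilon_\ell+\eta\le13\eta\le\theta_0,\qquad\varepsilon_{\ell+2}\le\varepsilon_{\ell+1}/4+\eta\le6\eta.
\]
By induction, $\varepsilon_{2h}\le6\eta$ on both sides.\qed

\subsection*{Proof of Theorem~\ref{thm:spectral}}

Let $\eta=\min\{\theta_0/13,\,pq/24\}$, take $Q$ from Lemma~\ref{lem:order}, and consider $G_{Q,h}$. Each side has $m=128^{2h}$ outputs, and for large $h$,
\[
n\le Q^2+Q+5+2\big(9\cdot\tfrac{128}{127}+2\big)m\le24m.
\]

For $a\in\{1,2\}$, let $N_a$ be the number of outputs on side $a$ that are exposed to treatment. Define responses $Y^{(a)}$ by $Y_i^{(a)}(\bz)=\pi_iz_i$ for the outputs on side $a$, and $0$ for all other nodes. Their GATE is $\tau_a=\EE[N_a]/n$. Their estimate is $N_a/W$, where $W=n$ for HT and $W=\sum_i\ind[E_i]/\pi_i$ for H\'ajek. In both cases $W$ does not depend on $a$. Number the sides so that $\tau_1\le\tau_2$.

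A late output is a seed, so its neighborhood lies in one cluster and it is exposed with conditional probability $p$. Now let $v$ be an early output, with pendant path $v\,v'\,v''$. Neither $v$ nor $v'$ is a seed, so $v''$ must be one. Thus $v'$ joins $v''$, while $v$ joins its parent. Hence $v$ is exposed with conditional probability at most $p^2$.

By Lemma~\ref{lem:order}, with probability at least $1/3$ the clustering $\mathbf C$ therefore satisfies
\[
\EE[N_1\mid\mathbf C]\ge(p-6\eta)m\ge pm/2,\qquad\EE[N_2\mid\mathbf C]\le(p^2+6\eta)m.
\]
The first inequality gives $\tau_1\ge p/144$. With $\gamma=pq/4$, the two together give $\EE[N_1-N_2\mid\mathbf C]\ge2\gamma m$. Since $N_1-N_2\le m$, the event $N_1-N_2\ge\gamma m$ has conditional probability at least $\gamma$, and hence probability at least $\gamma/3$. On this event $W>0$ and $N_2\le(1-\gamma)N_1$.

Put $\delta=\gamma p/288$. If on this event both estimates were within less than $\delta$ of their targets, then
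\[
\tau_1-\delta\le\tau_2-\delta<\frac{N_2}W\le(1-\gamma)\frac{N_1}W<(1-\gamma)(\tau_1+\delta).
\]
This gives $\gamma\tau_1<2\delta$, contradicting $\tau_1\ge p/144$. So for at least one of $Y^{(1)}$ and $Y^{(2)}$, the error is at least $\delta$ with probability at least $\gamma/6\ge\delta$. The theorem holds with $c=\delta$.\qed

\end{document}
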